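# Near-Optimal Selection of Crossmatch Tests in Pairwise Kidney Exchange with Small Success Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the selection problem of Smeulders, Bartier, Crama and Spieksma, a kidney exchange program decides, under a budget, which potential transplants to test. We consider pairwise exchanges that succeed independently, each with probability at most $p$. We give a deterministic polynomial-time algorithm that respects the budget and achieves $1-O(\sqrt p)$ times the optimal expected number of transplants. The guarantee holds for every compatibility graph, every budget, and arbitrary independent withdrawals of patient-donor pairs. With arbitrary positive edge weights, the ratio still tends to 1 as $p\to0$, at a slower rate. The algorithm rounds a compact linear program that contains no scenarios. Its analysis shows that the expected size of a maximum matching is, up to a relative error $O(\sqrt p)$, a concave function of the edge probabilities. In contrast, when 3-cycles are allowed, no constant ratio is achievable in polynomial time even for small $p$, assuming the Almost-Exponential Time Hypothesis.

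## 1 Introduction: the selection problem

A transplant proposed by a kidney exchange program can only go ahead after a crossmatch test. Tests are costly, and many proposed transplants fail. Smeulders et al. [2019] therefore introduced the *selection problem*: choose at most $B$ potential transplants for testing, so that the best exchange among the successful ones is as large as possible in expectation.

They prove that this problem is NP-hard already for pairwise exchanges, and they solve it by integer programming over a sample of scenarios. Their approach handles pools of 25 pairs but often fails at 50, and it needs more scenarios when success probabilities are low. They close by asking for methods that work on larger instances.

We answer this question, in the sense of approximation algorithms, for pairwise exchanges with small success probabilities. This is the regime where recourse matters most. If each exchange succeeds with probability $p$, testing disjoint exchanges serves at most a fraction $p$ of the pool in expectation. With about $1/p$ tests per patient, a constant fraction may be served. The successful exchanges then form a sparse random graph, and the program must choose, among exponentially many such random graphs, one with the largest expected matching.

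Our contributions are the following.

- We give a linear program without scenarios whose value is within a factor $1\pm O(\sqrt p)$ of the optimum of the pairwise selection problem, when all edge probabilities are at most $p$ and the ratio between weights is bounded (Section 3).
- We prove, under the same assumptions, that the random edges can be replaced by deterministic divisible ones if every vertex receives an exponentially distributed capacity (Section 4).
- We round the linear program deterministically and obtain a $(1-O(\sqrt p))$-approximation (Section 5). For arbitrary positive weights we obtain the ratio $1-O(\log\log(1/p)/\log(1/p))$ (Appendix A).
- We show that with 3-cycles no constant ratio is possible, under the Almost-Exponential Time Hypothesis (Section 6).

## 2 Problem statement

We review earlier work in Section 2.1 and define the problem in Section 2.2.

### 2.1 Literature review

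Dickerson et al. [2018], Pedroso [2014] and Klimentova et al. [2016] account for failures by packing disjoint cycles, chains or small vertex subsets. Smeulders et al. [2019] replace these restrictions by a budget. Blum et al. [2013] study the case of two tests per patient.

A second line of work, started by Blum et al. [2015], asks how many tests suffice to do almost as well as testing everything. Behnezhad et al. [2020] obtained a ratio $1-\varepsilon$ with boundedly many tests per vertex. Derakhshan et al. [2026] reduced this number to $O_\varepsilon(1/\min_e p_e)$. These results choose their own budget, and do not say how to spend a prescribed one.

For a prescribed budget, the best guarantees that we know of come from generic tools. One solves the linear program in which every random variable is replaced by its mean, and rounds it by contention resolution [Guruganesh and Lee, 2017, Bruggmann and Zenklusen, 2022]. Nuti and Vondrák [2023] reach the constant $0.544\ldots$ for vanishing probabilities. No analysis against that relaxation can do better: by Karp and Sipser [1981], this constant is its gap on $K_{n,n}$ with $p=1/n$ and $B=n^2$, as $n\to\infty$. The gap of our linear program tends to 1.

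Asymptotic formulas for matchings in sparse random graphs are given by Karp and Sipser [1981], Gamarnik et al. [2006] and Bordenave et al. [2013]. We need an estimate that is uniform over all finite graphs and that can be optimized.

Several of our ideas have precedents. Dughmi et al. [2011] exploit the concavity of the expected rank of a Poisson sample in a single matroid. Arnosti [2022] uses a one-vertex Poisson calculation like our Example 1 in a continuum model of stable matching. Interpolation between sparse random structures is used by Bayati et al. [2013], along a different path. Our random stubs are related to the extra vertex of Wästlund [2009] and to the pinning technique of Coja-Oghlan et al. [2020].

### 2.2 The pairwise selection problem

As in Section 4 of Smeulders et al. [2019], a vertex is a patient-donor pair, an edge is a 2-cycle, and testing an edge costs one unit of budget.

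**Problem:** Pairwise selection.

**Instance:** A simple graph $G=(V,E)$, weights $w_e\in[1,W]$, success probabilities $p_e$ for $e\in E$, availability probabilities $q_v>0$ for $v\in V$, and an integer $B\le|E|$. All numbers are rational and all random events are independent.

**Goal:** Find $T\subseteq E$ with $|T|\le B$ that maximizes $f(T)$, the expected maximum weight of a matching formed by successful edges of $T$ whose ends are both available.

We write $f^*$ for the optimal value. Maximizing the number of transplants is the case $W=1$.

## 3 A formulation without scenarios

### 3.1 The linear program

Let $N$ be a positive integer such that $p_e\le1/N$ for all $e$. Each vertex receives $N$ *levels*, and level $i$ has capacity

$$a_i=\frac1N+\frac1{N-1}+\dots+\frac1{N+1-i}.$$

The variable $\beta_e$ expresses that edge $e$ is selected. For each edge $uv$ and each pair of levels $i,j$, there is one further variable $x_{ui,vj}=x_{vj,ui}$.

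$$z_N=\max\ \sum_{uv\in E}w_{uv}\frac{q_uq_v}{N^2}\sum_{i,j=1}^Nx_{ui,vj}\tag{1}$$

$$\text{subject to}\quad \sum_{e\in E}\beta_e\le B,\qquad 0\le\beta_e\le1\quad\forall e\in E,\tag{2}$$

$$0\le x_{ui,vj}\le p_{uv}\beta_{uv}\qquad\forall uv\in E,\ \forall i,j,\tag{3}$$

$$\sum_{v:uv\in E}\frac{q_v}{N}\sum_{j=1}^Nx_{ui,vj}\le a_i\qquad\forall u\in V,\ \forall i.\tag{4}$$

**Theorem 1.** *Suppose that $p_e\le1/N$ and $1\le w_e\le W$ for all $e$. Then $z_N\ge(1-18\sqrt{W/N})f^*$. Moreover, a set $T$ with $|T|\le B$ and $f(T)\ge(1-27W/\sqrt N)z_N$ can be found deterministically, in time polynomial in $N$ and the size of the instance. In particular,*

$$f(T)\ge\Big(1-\frac{45W}{\sqrt N}\Big)f^*.$$

**Corollary 1.** *Let $p=\max_ep_e$. Pairwise selection has a deterministic polynomial-time algorithm with ratio $1-64W\sqrt p$. For arbitrary positive weights, it has one with ratio $1-O(\log\log(1/p)/\log(1/p))$ as $p\to0$.*

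Theorem 1 is proved in Section 5, and Corollary 1 in Appendix A.

### 3.2 Random capacities instead of random edges

The following example suggests where the formulation comes from.

**Example 1.** *Consider a star with unit weights in which edge $e$ is present with probability $1-\exp(-\lambda_e)$, and let $h=\sum_e\lambda_e$. The expected size of a maximum matching is $1-\exp(-h)$. This equals $\mathbb E\min(h,\xi)$, where $\xi$ is exponential with mean 1. So the center behaves as if it had a random capacity $\xi$, and each edge offered a deterministic amount $\lambda_e$.*

It turns out that this replacement can be made at all vertices of any graph at once. For $c\in\mathbb R_+^E$ and $b\in\mathbb R_+^V$, define

$$\Phi(c,b)=\max\Big\{\sum_ew_ex_e:\ 0\le x_e\le c_e\ \forall e,\quad\sum_{e\ni v}x_e\le b_v\ \forall v\Big\}.$$

Let $U(\lambda)=\mathbb E\,\Phi(\lambda,\xi)$, where the $\xi_v$ are independent exponential variables with mean 1. Since $\Phi$ is concave, so is $U$. Let $F(\lambda)$ be the expected maximum weight of a matching when each edge $e$ is present independently with probability $1-\exp(-\lambda_e)$.

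**Theorem 2.** *For every simple graph with weights in $[1,W]$ and every $\lambda\in[0,p]^E$,*

$$|F(\lambda)-U(\lambda)|\le17\sqrt{pW}\;U(\lambda).$$

The graph need not be bipartite, and its degrees are unrestricted.

The exponent of $p$ in Theorem 2 cannot be improved. Take $K_{n,n}$ with unit weights and $\lambda_e=p=(\ln n)^2/n$. Hall's theorem and a union bound give a perfect matching with probability $1-o(1/n)$, so $F=n-o(1)$. But $U$ is at most the expected minimum of the total capacities of the two sides, which is $n-\Theta(\sqrt n)$.

## 4 Exchanging random edges for random capacities

In this section we prove Theorem 2. We may assume $p>0$ and $|V|\ge2$.

We connect $F$ to $U$ by a family of random instances with Poisson edge multiplicities and geometric vertex capacities. The derivative along this family cancels, except for the interaction between the two ends of each edge. We bound that interaction by adding a few random one-ended edges.

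### 4.1 Three deterministic lemmas

A *network* $H$ is a finite collection of weighted edges on $V$. An *ordinary* edge has two distinct ends and weight in $[1,W]$. A *stub* has one end and weight in $[0,W]$. Parallel edges are allowed. For $b\in\mathbb R_+^V$, let

$$\nu^*(H,b)=\max\Big\{\sum_{g\in H}w_gx_g:\ 0\le x_g\le1\ \forall g,\quad\sum_{g\ni v}x_g\le b_v\ \forall v\Big\},$$

and let $\nu(H,b)$ be the same maximum over integer $x$. We write $\mathbf 1_u$ for a unit vector, and $y(g)$ for the sum of $y_v$ over the ends of $g$. We write $d_u(x)$ for the sum of $x_g$ over the *ordinary* edges at $u$. By duality,

$$\nu^*(H,b)=\min_{y\ge0}\ \Big(b\cdot y+\sum_g(w_g-y(g))^+\Big).\tag{5}$$

Hence $\nu^*(H,\cdot)$ is a minimum of finitely many affine functions. Lowering one capacity by $\delta$ lowers it by at most $W\delta$.

**Lemma 1.** *Let $b\ge1$ be an integer vector, let $u\ne v$, and put $\varphi(s,t)=\nu^*(H,b-s\mathbf 1_u-t\mathbf 1_v)$. There are unique numbers $\alpha_u,\alpha_v,\kappa,\mu$ such that, on $[0,1]^2$,*

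$$\varphi(s,t)=\varphi(0,0)-\alpha_us-\alpha_vt-\kappa\max(s,t)-\mu\,(s+t-1)^+.\tag{6}$$

*Moreover, $\kappa,\mu\ge0$.*

*Proof.* Take $(s,t)$ in the open square and off both diagonals. Let $c=b-s\mathbf 1_u-t\mathbf 1_v$, and let $D$ be the objective of (5) for the capacities $c$. We claim that any two minimizers $y,y'$ of $D$ agree at $u$ and $v$.

The derivative of $D$ at $y$ in a direction $h$ is

$$D'(h)=c\cdot h-\sum_{g:\,y(g)<w_g}h(g)+\sum_{g:\,y(g)=w_g}(-h(g))^+.$$

Take $h=y'-y$, so that $D'(h)=0$. For $r>0$, let $h^r_k=\operatorname{sign}(h_k)$ if $|h_k|>r$, and $h^r_k=0$ otherwise. Then $h=\int_0^\infty h^r\,dr$.

The map $h_k\mapsto h^r_k$ is odd and nondecreasing, and an edge has at most two ends. So $h(g)\ge0$ implies $h^r(g)\ge0$, and $h(g)\le0$ implies $h^r(g)\le0$. It follows that $\int_0^\infty D'(h^r)\,dr=D'(h)=0$.

Each $h^r$ is a feasible direction at $y$, so $D'(h^r)\ge0$. For all small $r$, the vector $h^r$ equals $\sigma=\operatorname{sign}(h)$, and hence $D'(\sigma)=0$. This makes $c\cdot\sigma$ an integer, and therefore $\sigma_us+\sigma_vt$ as well. By the choice of $(s,t)$, this forces $\sigma_u=\sigma_v=0$, which proves the claim.

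Thus all affine pieces of $\varphi$ that are active at $(s,t)$ coincide. Consequently $\varphi$ is affine on each of the four triangles cut out by the diagonals. The continuous functions with this property form a space of dimension five, with basis $1,s,t,\max(s,t),(s+t-1)^+$. Concavity gives $\kappa,\mu\ge0$. □

We call $J_{uv}(H,b)=\kappa+\mu$ the *interaction* of $u$ and $v$. It is symmetric in $u$ and $v$. Setting $t=0$ in (6) also shows that $\nu^*(H,\cdot)$ is affine between $b-\mathbf 1_u$ and $b$.

**Lemma 2.** *Let $b\ge1$ be an integer vector. Put $\ell_g=\nu^*(H,b)-\nu^*(H-g,b)$ and $\pi_v=\nu^*(H,b+\mathbf 1_v)-\nu^*(H,b)$. Then*

$$\Big|\nu^*(H,b)-\sum_{g\in H}\ell_g-\sum_vb_v\pi_v\Big|\le2\sum_{\text{ordinary }g=uv\in H}J_{uv}(H-g,b).$$

*Proof.* Let $x$ be optimal. If $\pi_v>0$, the constraint at $v$ is tight. The expression inside the absolute value therefore equals $\sum_gr_g$, where

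$$r_g=x_g(w_g-\pi(g))-\ell_g.$$

If $x_g=0$, then $\ell_g=r_g=0$. Suppose now that $x_g>0$. We distinguish two cases.

- *$g$ is a stub at $v$.* Let $\alpha$ be the slope of $\nu^*(H-g,\cdot)$ between $b-\mathbf 1_v$ and $b$. Then $w_g\ge\alpha$ and $\ell_g=w_g-\alpha=x_g(w_g-\alpha)$. Beyond $b$ the slope is at most $\alpha$, so $\nu^*(H,b+\mathbf 1_v)=w_g+\nu^*(H-g,b)$. Hence $\pi_v=\alpha$ and $r_g=0$.

- *$g=uv$ is ordinary.* Apply Lemma 1 to $H-g$, and write $J=\kappa+\mu$. Then $\ell_g=w_gx_g+\varphi(x_g,x_g)-\varphi(0,0)$, which gives

  $$r_g=\kappa x_g+\mu(2x_g-1)^+-x_g(\pi_u-\alpha_u)-x_g(\pi_v-\alpha_v).$$

  The definition of $\varphi$ also makes sense for $s<0$. Since $\nu^*(H,\cdot)$ is affine between $b$ and $b+\mathbf 1_u$, we have for $0<\delta\le x_g$

  $$\nu^*(H,b)+\delta\pi_u=\max_{0\le t\le1}\big(w_gt+\varphi(t-\delta,t)\big).$$

  On the square, the slope of $-\varphi$ in $s$ lies in $[\alpha_u,\alpha_u+J]$. Choosing $t=x_g$ thus gives $\pi_u\ge\alpha_u$. By concavity the upper bound on the slope persists for $s<0$, so $\pi_u\le\alpha_u+J$. The same holds at $v$. Hence $-2J\le r_g\le J$. □

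The third lemma expresses that an alternating trail starting at $u$ can end in only one stub.

**Lemma 3.** *Let $b$ be an integer vector with $b_u\ge1$, and let $x$ be optimal for $\nu(H,b)$. There is an optimal $x'$ for $\nu(H,b-\mathbf 1_u)$ such that*

$$\sum_{\text{stubs }g\text{ not at }u}|x_g-x'_g|\le d_u(x)-d_u(x').$$

*Proof.* View $x$ as an edge set $M$. If $M$ has degree less than $b_u$ at $u$, take $x'=x$. Otherwise, let $M'$ be optimal for $b-\mathbf 1_u$. At every vertex, pair as many edges of $M\setminus M'$ as possible with edges of $M'\setminus M$. This splits $M\triangle M'$ into alternating trails. One of them, $P$, starts at $u$ with an unpaired edge of $M$.

At every vertex, the degrees of $M\triangle P$ and $M'\triangle P$ lie between those of $M$ and $M'$. At $u$, the degree of $M\triangle P$ is smaller than that of $M$. So $M\triangle P$ is feasible for $b-\mathbf 1_u$, and $M'\triangle P$ is feasible for $b$. Their weights add up to $w(M)+w(M')$, so both are optimal. Let $x'$ correspond to $M\triangle P$.

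The trail $P$ contains at most one stub, namely its last edge. If it contains a stub that is not at $u$, both sides of the inequality equal 1. Otherwise the left side is 0. The right side is then nonnegative, because the degree of $u$ drops by at least one, while the number of stubs used at $u$ drops by at most one. □

### 4.2 A family of random instances

Fix $\varepsilon>0$. For $\theta\in(0,1]$, generate the following independently.

- Each $e\in E$ has a Poisson number of ordinary copies, with mean $\lambda_e/\theta$. These form a network $R$.
- Each vertex has stubs whose weights form a Poisson process of rate $\varepsilon/\theta$ on $[0,W]$. Together with $R$, they form the network $H$.
- Each vertex has a capacity $b_v$ with $\mathbb P(b_v=k)=\theta(1-\theta)^{k-1}$ for $k\ge1$.

Define

$$\Psi(\theta)=\theta\,\mathbb E\nu^*(H,b),\qquad\Psi_0(\theta)=\theta\,\mathbb E\nu^*(R,b),\qquad\Lambda=\Phi(\lambda,\mathbf 1).$$

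If $x$ is optimal for $(R,b)$, then summing $\theta x$ over parallel copies and taking expectations gives a feasible solution for $\Lambda$. Hence $\Psi_0(\theta)\le\Lambda$. For $\theta=1$ all capacities equal 1, and $F(\lambda)=\mathbb E\nu(R,\mathbf 1)\le\Lambda$.

We use the Mecke formula [Last and Penrose, 2017, Theorem 4.1]. Write $(v,\tau)$ for a stub at $v$ of weight $\tau$. For nonnegative $h$, which may also depend on $b$, the formula states that

$$\mathbb E\sum_{g\in H}h(g,H-g)=\sum_{e\in E}\frac{\lambda_e}\theta\,\mathbb Eh(e,H)+\frac\varepsilon\theta\sum_v\int_0^W\mathbb Eh((v,\tau),H)\,d\tau.\tag{7}$$

For $\theta=1$ we also need an integer version of the interaction. Write $\nu=\nu(H,\mathbf 1)$, and let subscripts indicate deleted vertices. Put

$$I_{uv}(H)=\nu-\nu_u-\nu_v+\nu_{uv}.$$

**Lemma 4.** *With sums over ordered pairs of distinct vertices:*

*(a) $\sum_{u,v}\mathbb EJ_{uv}(H,b)\le4\theta\Lambda/\varepsilon$ for every $\theta\in(0,1]$;*

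*(b) $\sum_{u,v}\mathbb E|I_{uv}(H)|\le2\Lambda/\varepsilon$ for $\theta=1$.*

*Proof.* The optimal value is a convex function of the weight of a stub $g$, and every optimal $x_g$ is a subgradient. Stub weights have a continuous distribution. So, almost surely, all optimal solutions agree on the stubs. This holds for the fractional problem and for the integer problem, simultaneously for all half-integer capacity vectors.

(a) For $k\ge1$, let $\Delta_u(k)$ be the total absolute change on the stubs not at $u$ when the capacity of $u$ falls from $k$ to $k-\frac12$. All other capacities are as in $b$, so $\Delta_u(k)$ is independent of $b_u$. We estimate $\mathbb E\Delta_u(b_u)$ in two ways.

Let $4H$ contain four copies of each edge of $H$. A fractional matching problem with integer bounds and capacities has a half-integral optimum. Therefore $\nu^*(H,c)=\frac14\nu(4H,4c)$ whenever $2c$ is integer.

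Fix an optimal solution for $\nu(4H,4b)$, and let $x$ be the corresponding solution for $\nu^*(H,b)$. Apply Lemma 3 to $4H$ repeatedly, until the capacity of $u$ is zero. The right sides telescope, and we obtain $\sum_{k=1}^{b_u}\Delta_u(k)\le d_u(x)$.

We have $\mathbb P(b_u=k)=\theta\,\mathbb P(b_u\ge k)$. Also $\sum_ud_u(x)\le2\nu^*(R,b)$, because ordinary edges have weight at least 1. Hence

$$\sum_u\mathbb E\Delta_u(b_u)=\theta\sum_u\mathbb E\sum_{k=1}^{b_u}\Delta_u(k)\le2\Psi_0(\theta)\le2\Lambda.\tag{8}$$

Now add a stub $(v,\tau)$ with $v\neq u$. When $u$ has capacity $b_u-s$, the value of this stub is the $t\in[0,1]$ that maximizes $\tau t+\varphi(s,t)$. We read it off from (6).

- For $s=0$, it jumps from 0 to 1 at $\tau=\alpha_v+\kappa$.
- For $s=\frac12$, it jumps from 0 to $\frac12$ at $\tau=\alpha_v$, and to 1 at $\tau=\alpha_v+\kappa+\mu$.

These thresholds are slopes of $-\varphi$, so they lie in $[0,W]$. The two values differ by $\frac12$ on an interval of length $J_{uv}$ and agree elsewhere. By (7),

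$$\mathbb E\Delta_u(b_u)=\frac{\varepsilon}{2\theta}\sum_{v\ne u}\mathbb EJ_{uv}(H,b).$$

Together with (8), this proves (a).

(b) Let $\Delta_u$ count the stubs not at $u$ whose status in the integer optimum changes when $u$ is deleted. Lemma 3 gives $\sum_u\mathbb E\Delta_u\le2\,\mathbb E\nu(R,\mathbf 1)\le2\Lambda$.

An added stub $(v,\tau)$ is used when $\tau>\nu-\nu_v$. After deletion of $u$, it is used when $\tau>\nu_u-\nu_{uv}$. These thresholds lie in $[0,W]$ and differ by $I_{uv}$. So (7) gives $\mathbb E\Delta_u=\varepsilon\sum_{v\ne u}\mathbb E|I_{uv}|$. □

### 4.3 Continuous relaxation of the matching problem

We next show that odd cycles have little effect.

**Lemma 5.** *For $\theta=1$, we have $0\le\mathbb E\nu^*(H,\mathbf 1)-\mathbb E\nu(H,\mathbf 1)\le2p\Lambda/\varepsilon$.*

*Proof.* The first inequality is clear. For the second, we construct a solution of (5).

We need the following inequality for distinct vertices $u,u',v$:

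$$\nu_{uu'}+\nu_v\le\max\{\nu+\nu_{uu'v},\ \ \nu_{u'}+\nu_{uv},\ \ \nu_u+\nu_{u'v}\}.\tag{9}$$

To see this, take matchings attaining $\nu_{uu'}$ and $\nu_v$, and swap them along the alternating path that starts at $v$, which may be empty. We get the second term if the path ends at $u'$, the third if it ends at $u$, and the first otherwise.

Let $M$ be a maximum weight matching of $H$. We identify parallel copies and break ties by a fixed order on the subsets of $E$. Then deleting a copy of an edge outside $M$ does not change $M$. If $M$ contains an ordinary edge at $u$, we call its other end the *mate* $u'$ of $u$.

Put $y_u=\nu-\nu_u\ge0$, and define $\bar y_u\ge0$ as follows.

- If $u$ has a mate, let $\bar y_u=\nu_{u'}-\nu_{uu'}=w_{uu'}-y_{u'}$. Both $y_u$ and $\bar y_u$ are at least the weight of any stub at $u$.
- Otherwise, let $\tau$ be the weight of the heaviest stub at $u$, or 0 if there is none. Then $y_u\le\tau$, and we let $\bar y_u=2\tau-y_u\ge y_u$.

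Thus $\frac12\sum_u(y_u+\bar y_u)=\nu$. Every stub at $u$ has weight at most $\frac12(y_u+\bar y_u)$. Every edge $uv\in M$ satisfies $w_{uv}=\bar y_u+y_v$.

Let $g$ be a copy of an edge $uv\notin M$. We claim that

$$w_g-\bar y_u-y_v\le|I_{uv}(H-g)|+|I_{u'v}(H-g)|,\tag{10}$$

where the last term is omitted if $u$ has no mate.

Note that $w_g\le\nu-\nu_{uv}=y_u+y_v-I_{uv}(H)$ and $I_{uv}(H)=I_{uv}(H-g)$. This proves (10) when $u$ has no mate. If $u$ has a mate, the left side of (10) equals

$$w_g-\nu-\nu_{u'}+(\nu_{uu'}+\nu_v).$$

Apply (9). The first two terms of the maximum make this expression nonpositive, since $w_g+\nu_{uu'v}\le\nu_{u'}$ and $w_g+\nu_{uv}\le\nu$. The third bounds it by

$$\nu_u+\nu_{u'v}-\nu_{uv}-\nu_{u'}=I_{u'v}(H)-I_{uv}(H).$$

Deleting $g$ leaves $\nu_u$, $\nu_{u'v}$ and $\nu_{uv}$ unchanged, and does not increase $\nu_{u'}$. So this bound is at most $I_{u'v}(H-g)-I_{uv}(H-g)$, which proves (10).

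Let $\rho_u$ be the sum of the right side of (10) over all such $g$ at $u$, and put $Y_u=\frac12(y_u+\bar y_u+\rho_u)$. Averaging (10) over the two ends of $g$ gives $Y(g)\ge w_g$. The same holds for stubs and for edges of $M$. By (5),

$$\nu^*(H,\mathbf 1)\le\nu+\tfrac12\sum_u\rho_u.$$

In each term of $\rho_u$, the mate $u'$ is determined by $H-g$. Distinct vertices have distinct mates. So (7) and Lemma 4(b) give

$$\mathbb E\sum_u\rho_u\le2p\sum_{u,v}\mathbb E|I_{uv}(H)|\le4p\Lambda/\varepsilon.\qquad\square$$

### 4.4 Proof of Theorem 2

*Differentiating along the family.* Let $n$ be Poisson with mean proportional to $1/\theta$, and let $k$ be distributed as $b_v$. For a function $h$ of at most linear growth, termwise differentiation gives

$$\frac{d}{d\theta}\mathbb Eh(n)=-\frac1\theta\mathbb E\big[n\,(h(n)-h(n-1))\big],\qquad\frac{d}{d\theta}\mathbb Eh(k)=-\frac1\theta\mathbb E\big[k\,(h(k+1)-h(k))\big].$$

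Given the capacities and the numbers of copies and stubs, the expectation of $\nu^*(H,b)$ does not depend on $\theta$. It is at most $W$ times the number of edges. So $\Psi$ is continuous on $(0,1]$ and can be differentiated termwise on $(0,1)$. In the notation of Lemma 2,

$$\Psi'(\theta)=\mathbb E\Big[\nu^*(H,b)-\sum_{g\in H}\ell_g-\sum_vb_v\pi_v\Big].$$

By Lemma 2, formula (7) and Lemma 4(a), in which each pair is counted twice,

$$|\Psi'(\theta)|\le2\sum_{uv\in E}\frac{\lambda_{uv}}\theta\,\mathbb EJ_{uv}(H,b)\le\frac{4p\Lambda}\varepsilon.$$

Let $Z=\mathbb E\nu(H,\mathbf 1)$ for $\theta=1$. With Lemma 5, we conclude that

$$|Z-\Psi(\theta)|\le6p\Lambda/\varepsilon\qquad\text{for all }\theta\in(0,1].\tag{11}$$

*Removing the stubs.* Let $C=\theta\,\mathbb E\nu^*(H\setminus R,b)$ be the scaled value of the stubs alone. For an integer $n\geq 0$, we have $\theta\,\mathbb E\min(b_v,n)=1-(1-\theta)^n$. Apply this to the number of stubs at $v$ heavier than $\tau$, and integrate over $\tau$. We get

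$$C=|V|\int_0^W\big(1-e^{-\varepsilon(W-\tau)}\big)\,d\tau,$$

which does not depend on $\theta$. Splitting a solution into stubs and ordinary edges shows that $\Psi\le\Psi_0+C$.

For a lower bound, first fill each vertex with its heaviest stubs. The remaining capacity is positive with probability $e^{-\varepsilon W}$. By memorylessness, it is then again distributed as $b_v$. The remaining problem on $R$ is thus distributed as the original one, with each vertex retained independently with probability $e^{-\varepsilon W}$. Hence $\Psi\ge C+e^{-2\varepsilon W}\Psi_0$.

The same arguments apply to $Z$ and $F(\lambda)$. So both $\Psi_0(\theta)+C-\Psi(\theta)$ and $F(\lambda)+C-Z$ lie in $[0,2\varepsilon W\Lambda]$. With (11) and $\varepsilon=\sqrt{3p/W}$, this yields

$$|F(\lambda)-\Psi_0(\theta)|\le(2\varepsilon W+6p/\varepsilon)\Lambda=4\sqrt{3pW}\,\Lambda.\tag{12}$$

*Passing to the limit.* Let $n$ be the vector of multiplicities in $R$, so that $\Psi_0(\theta)=\mathbb E\Phi(\theta n,\theta b)$. We may take $b_v=\lceil\xi_v/|\ln(1-\theta)|\rceil$. As $\theta\to0$, we have $\theta n\to\lambda$ and $\theta b\to\xi$ in $L^1$. Since $\Phi$ is Lipschitz, $\Psi_0(\theta)\to U(\lambda)$.

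Finally, if $x$ attains $\Lambda$, then $x_{uv}\min(1,\xi_u,\xi_v)$ is feasible for $\Phi(\lambda,\xi)$. So $U(\lambda)\ge\frac12(1-e^{-2})\Lambda\ge0.43\Lambda$. As $4\sqrt3/0.43<17$, the theorem follows from (12). □

## 5 Rounding the linear program

We now prove Theorem 1. For $T\subseteq E$, let $\lambda^T_e=p_e$ if $e\in T$, and $\lambda^T_e=0$ otherwise. Define

$$\tilde f(T)=\mathbb E\,\Phi(\lambda^T,\xi'),$$

where $\xi'_v=\xi_v$ if $v$ is available, and $\xi'_v=0$ otherwise.

Replacing $p_e$ by $1-\exp(-p_e)$ amounts to discarding each successful edge with probability at most $1/N$. This lowers $f(T)$ by at most a fraction $1/N$. Conditioning on the available vertices and applying Theorem 2, we obtain

$$f(T)\ge(1-17\sqrt{W/N})\tilde f(T),\qquad\tilde f(T)\ge(1-18\sqrt{W/N})f(T).\tag{13}$$

To relate $\tilde f$ to (1)–(4), we generate $\xi_v$ in two steps. Draw a uniform level $i_v\in\{1,\dots,N\}$, and let $\xi_v$ be the $i_v$-th smallest of $N$ independent exponential variables. The gaps between these order statistics are independent exponentials with rates $N,N-1,\dots,1$. Hence

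$$\mathbb E[\xi_v\mid i_v=i]=a_i,\qquad\operatorname{Var}[\xi_v\mid i_v=i]=\sum_{k=N+1-i}^N\frac1{k^2}\le\frac{a_i}{N+1-i}.\tag{14}$$

Note also that $a_i\ge i/N$ and $\sum_ia_i=N$.

**Lemma 6.** *If $|T|\le B$, then $\tilde f(T)\le z_N$.*

*Proof.* Let $X$ attain $\Phi(\lambda^T,\xi')$, and let $\beta$ be the indicator vector of $T$. Let $x_{ui,vj}$ be the expectation of $X_{uv}$, given that $u$ and $v$ are available and have levels $i$ and $j$. Then (2) and (3) hold, and the objective equals $\tilde f(T)$. The left side of (4) is the expected load of $u$, given that $u$ is available and has level $i$. By (14), it is at most $a_i$. □

**Lemma 7.** *A set $T$ with $|T|\le B$ and $\tilde f(T)\ge(1-10W/\sqrt N)z_N$ can be found deterministically, in time polynomial in $N$ and the size of the instance.*

*Proof.* Compute an optimal solution $(x,\beta)$ of (1)–(4). After raising some $\beta_e$, we may assume $\sum_e\beta_e=B$. Discard the edges with $\beta_e=0$. Let $m_{ui}$ denote the left side of (4).

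*Step 1: balancing the levels.* For each $u$, choose $h_u\ge0$ with $\sum_i\min(a_i,h_u)=\sum_im_{ui}$. We arrange that $m_{ui}=\min(a_i,h_u)$ for all $i$.

If this fails, some level $i$ is below its target and some level $k$ is above it. Since $m_{uk}\le a_k$, we have

$$m_{ui}<\min(a_i,h_u)\le h_u=\min(a_k,h_u)<m_{uk}.$$

Replace $x_{ui,\cdot}$ by $(1-t)x_{ui,\cdot}+tx_{uk,\cdot}$, and $x_{uk,\cdot}$ by $tx_{ui,\cdot}+(1-t)x_{uk,\cdot}$. Take the smallest $t>0$ at which one of the two levels reaches its target. This preserves feasibility, the objective, and every $m_{vj}$ with $v\ne u$.

At most $N$ steps per vertex are needed. The amounts transferred are sums and differences of the original loads and targets, so all numbers keep polynomial size. Afterwards, $m_{ui}$ is nondecreasing in $i$, and $m_{ui}/a_i$ is nonincreasing.

*Step 2: a quadratic lower bound on $\tilde f$.* Given $T$, let $X_{uv}=x_{ui_u,vi_v}/\beta_{uv}$ if $uv\in T$ and both ends are available, and $X_{uv}=0$ otherwise. By (3), $X_e\le p_e\le1/N$. Put $S_u=\sum_{e\ni u}X_e$. Removing the excess at overloaded vertices gives

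$$\tilde f(T)\ge\mathbb E\Big[\sum_ew_eX_e-W\sum_u(S_u-\xi_u)^+\Big].$$

For $S,\xi\ge0$, $0\le m\le a$ and $0<\gamma\le1$, we have

$$(S-\xi)^+\le(S-a)^++S(1-\xi/a)^+\le\frac{(S-(1-\gamma)m)^2}{4\gamma a}+S(1-\xi/a)^+.$$

The last step uses $(y-c)^+\le y^2/(4c)$, with $y=S-(1-\gamma)m$ and $c=\gamma a$.

Choose rationals $\gamma_i\le1$ with $i^{-1/2}\le\gamma_i\le\frac54i^{-1/2}$. Write $\mathbb E_{ui}$ for the expectation given that $u$ is available and has level $i$. Under this condition, $\xi_u$ is independent of $S_u$. By (14),

$$\mathbb E_{ui}(1-\xi_u/a_i)^+=\frac{\mathbb E_{ui}|\xi_u-a_i|}{2a_i}\le\frac12\sqrt{\frac N{i(N+1-i)}}\le\frac{\gamma_i+\gamma_{N+1-i}}2.$$

Now let $T$ contain each edge $e$ independently with probability $\beta'_e$, and define

$$Q(\beta')=\mathbb E\sum_ew_eX_e-W\sum_{u,i}\frac{q_u}N\,\mathbb E_{ui}\left[\frac{(S_u-(1-\gamma_i)m_{ui})^2}{4\gamma_ia_i}+\frac{\gamma_i+\gamma_{N+1-i}}2S_u\right].$$

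We have shown that $Q(\beta')\le\tilde f(T)$ when $\beta'$ is the indicator vector of $T$. Expanding the squares shows that $Q$ is a multilinear polynomial of degree at most two. Its coefficients are computable in polynomial time, and the quadratic ones are nonpositive.

*Step 3: the value at $\beta'=\beta$.* The first term of $Q(\beta)$ is $z_N$. Under $\mathbb E_{ui}$, the load $S_u$ has mean $m_{ui}$ and is a sum of independent terms in $[0,1/N]$. So its variance is at most $m_{ui}/N$. Since $Na_i\ge i\ge\gamma_i^{-2}$ and $m_{ui}\le a_i$, the bracket has expectation at most

$$\frac{m_{ui}/N+\gamma_i^2m_{ui}^2}{4\gamma_ia_i}+\frac{\gamma_i+\gamma_{N+1-i}}2m_{ui}\le\frac54m_{ui}\Big(\frac1{\sqrt i}+\frac1{2\sqrt{N+1-i}}\Big).$$

We have $\sum_ii^{-1/2}\le2\sqrt N$, and

$$\sum_i\frac{a_i}{\sqrt{N+1-i}}=\sum_{k=1}^N\frac1k\sum_{r\le k}\frac1{\sqrt r}\le4\sqrt N.$$

Apply Chebyshev's sum inequality twice, first with equal weights and then with weights $a_i$. By the monotonicity obtained in Step 1,

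$$\sum_i\frac{m_{ui}}{\sqrt i}\le\frac2{\sqrt N}\sum_im_{ui},\qquad\sum_i\frac{m_{ui}}{\sqrt{N+1-i}}\le\frac4{\sqrt N}\sum_im_{ui}.$$

Moreover, $\sum_{u,i}q_um_{ui}/N=2\,\mathbb E\sum_eX_e\le2z_N$. Therefore $Q(\beta)\ge(1-10W/\sqrt N)z_N$.

*Step 4: rounding.* We apply pipage rounding [Ageev and Sviridenko, 2004], starting from $\beta'=\beta$. The coordinates sum to the integer $B$, so a non-integer $\beta'$ has two fractional coordinates $e,e'$. The function $Q$ is convex in the direction $\mathbf 1_e-\mathbf 1_{e'}$. We can thus move along this line, without decreasing $Q$, until one of the two coordinates is 0 or 1. After at most $|E|$ moves, $\beta'$ is the indicator vector of the required set. □

*Proof of Theorem 1.* Lemma 6 and the second inequality in (13), applied to an optimal set, give the lower bound on $z_N$. Lemma 7 and the first inequality in (13) give the lower bound on $f(T)$. Combining the two gives the last claim. Each bound is trivial when its factor is negative. □

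## 6 The complexity of selection with 3-cycles

Consider the directed selection problem with cycles of length at most $K=3$, no chains ($L=0$), and no withdrawals. One selects at most $B$ arcs, each of which succeeds independently with probability $p$. The objective is the expected maximum number of arcs in vertex-disjoint successful cycles of length at most 3.

The *Almost-Exponential Time Hypothesis* states that, for every $\gamma>0$, 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-\gamma}})$. Under this hypothesis, Manurangsi [2026, Theorem 1] proves that no polynomial-time algorithm, given an $n$-vertex graph and an integer $k$, distinguishes between the following cases.

- The graph has a clique on $k$ vertices.
- Every $k$ vertices span at most $\delta\binom k2$ edges, where $\delta=2^{-\sqrt{\log_2n}}$.

**Theorem 3.** *Assume the Almost-Exponential Time Hypothesis, and fix $c,p_0>0$. The selection problem with $K=3$ and $L=0$ has no polynomial-time algorithm with ratio $c$, even when all arcs have the same success probability $p\le p_0$, given as part of the input.*

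*Proof.* We may assume that $k\ge3$ and that $n$ is large. Given a graph $(V,E)$, take the vertex set $V\times\mathbb Z_3$, with an arc from $(u,i)$ to $(v,i+1)$ whenever $uv\in E$. There are no 2-cycles. Set $B=3k(k-1)$ and $p=n^{-2}$.

Let $t(T)\le n^3$ be the number of 3-cycles in an arc set $T$. Two such cycles share at most one arc. So, given that one cycle succeeds, the probability that any other succeeds is at most $n^3p^2\le\frac12$. The value of $T$ therefore lies between $\frac32p^3t(T)$ and $3p^3t(T)$.

In the first case, the clique gives a feasible set with $k(k-1)(k-2)\ge2k^3/9$ cycles. An algorithm with ratio $c$ then returns a set with $t(T)\ge ck^3/9$.

In the second case, let $T$ be feasible, and consider a vertex incident to $d$ arcs of $T$. Its neighbors project onto at most $d$ vertices of $V$. By averaging, these span at most $\delta\max(d,k)^2/2$ edges. The number of 3-cycles of $T$ through the vertex is thus at most

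$$\min\{d^2,\ 3k^2,\ \delta\max(d,k)^2\}\le dk\sqrt{3\delta}.$$

The degrees sum to at most $6k^2$, so $t(T)\le2\sqrt{3\delta}\,k^3=o(k^3)$. Counting the cycles in the output distinguishes the two cases. □

## 7 Conclusions

For pairwise exchanges with small, independent success probabilities and a bounded ratio between weights, the selection problem reduces asymptotically to a single linear program. That program yields a near-optimal set of tests. It also estimates the optimal value, and so provides a benchmark for more restrictive recourse policies.

The result has limits. The constant 45 in Theorem 1 has not been optimized, and it gives no guarantee at the failure rates reported by existing programs. We have not tested the formulation computationally. Withdrawal probabilities are unrestricted, but the model with vertex failures only, where $p_e=1$, is not covered. Finally, although the exponent $1/2$ is optimal in Theorem 2, we do not know whether another algorithm can achieve a smaller loss.

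## References

A. A. Ageev and M. I. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8, 2004.

N. Arnosti. A continuum model of stable matching with finite capacities. In *Proceedings of EC*, 2022.

M. Bayati, D. Gamarnik, and P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Annals of Probability*, 41, 2013.

S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In *Proceedings of STOC*, 2020.

A. Blum, A. Gupta, A. Procaccia, and A. Sharma. Harnessing the power of two crossmatches. In *Proceedings of EC*, 2013.

A. Blum, J. P. Dickerson, N. Haghtalab, A. D. Procaccia, T. Sandholm, and A. Sharma. Ignorance is almost bliss: Near-optimal stochastic matching with few queries. In *Proceedings of EC*, 2015.

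C. Bordenave, M. Lelarge, and J. Salez. Matchings on infinite graphs. *Probability Theory and Related Fields*, 157, 2013.

S. Bruggmann and R. Zenklusen. An optimal monotone contention resolution scheme for bipartite matchings via a polyhedral viewpoint. *Mathematical Programming*, 191, 2022.

A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. In *Proceedings of SODA*, 2020.

M. Derakhshan, A. Ghasemi, and T. Yu. Settling the query complexity of weighted stochastic matching. arXiv:2612.26918, 2026.

J. P. Dickerson, A. D. Procaccia, and T. Sandholm. Failure-aware kidney exchange. *Management Science*, 2018.

S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *Proceedings of STOC*, 2011.

M. Gupta and R. Peng. Fully dynamic $(1+\varepsilon)$-approximate matchings. In *Proceedings of FOCS*, 2013.

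G. Guruganesh and E. Lee. Understanding the correlation gap for matchings. arXiv:1710.06339, 2017.

R. M. Karp and M. Sipser. Maximum matchings in sparse random graphs. In *Proceedings of FOCS*, 1981.

X. Klimentova, J. P. Pedroso, and A. Viana. Maximising expectation of the number of transplants in kidney exchange programmes. *Computers & Operations Research*, 73, 2016.

G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

P. Manurangsi. Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph. arXiv:1611.05991, version of October 2026.

P. Nuti and J. Vondrák. Towards an optimal contention resolution scheme for matchings. In *Proceedings of IPCO*, 2023.

J. P. Pedroso. Maximizing expectation on vertex-disjoint cycle packing. In *Proceedings of ICCSA*, 2014.

B. Smeulders, V. Bartier, Y. Crama, and F. C. R. Spieksma. Recourse in kidney exchange programs. Manuscript, 2019. Journal version: *INFORMS Journal on Computing*, 34(2):1191–1206, 2022.

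J. Wästlund. An easy proof of the $\zeta(2)$ limit in the random assignment problem. *Electronic Communications in Probability*, 14, 2009.

## Appendix A: Running time and arbitrary weights

*Proof of Corollary 1.* Suppose first that $p<|E|^{-2}$. For any positive weights,

$$(1-p|E|)\sum_{uv\in T}w_{uv}p_{uv}q_uq_v\le f(T)\le\sum_{uv\in T}w_{uv}p_{uv}q_uq_v,$$

where the lower bound counts only the outcomes with a single successful edge. Selecting the $B$ largest terms gives ratio $1-\sqrt p$.

From now on, let $p\ge|E|^{-2}$. Then $N=\lfloor1/p\rfloor\ge1/(2p)$ is polynomially bounded, and Theorem 1 gives the first claim.

For arbitrary weights we use the bucketing of Gupta and Peng [2013]. Let $k$ be the largest integer with $k^k\le p^{-1/4}$. Then $k=\Theta(\log(1/p)/\log\log(1/p))$, and we may assume $k\ge4$. Class $i$ consists of the edges with weight in $[k^i,k^{i+1})$.

For a residue $r$, delete all classes $i\equiv r\pmod k$. The remaining edges form blocks $E_j$ of $k-1$ consecutive classes. Within a block, weights differ by a factor of at most $p^{-1/4}$. Between blocks, they differ by a factor of at least $k$. We make two observations.

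- Each edge is deleted for exactly one $r$. So for some $r$, an optimal set $T^*$ satisfies $\sum_jf(T^*\cap E_j)\ge(1-1/k)f^*$.
- For any sets $T_j\subseteq E_j$, we have $f(\bigcup_jT_j)\ge(1-\frac2{k-1})\sum_jf(T_j)$. Indeed, take an optimal matching in each block, and discard every edge that meets a heavier one. At a vertex, the edges other than the heaviest weigh in total at most $1/(k-1)$ times the heaviest. Each edge is the heaviest at no more than two vertices.

For each $r$, each nonempty block and each budget up to $B$, rescale the weights and apply Theorem 1. This gives a set of edges and an LP value. The LP value and the value of the set are both within a factor $1\pm O(p^{1/4})$ of the optimum for that block and budget.

Dynamic programming finds the residue and the division of the budget that maximize the sum of the LP values. By the two observations, the union of the corresponding sets has value at least $(1-O(1/k))f^*$. □
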